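# The Exponential Cost of Compiling Real Tests Exactly into Smooth and Rectifying Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann's language NEL compiles, with no loss of time, into networks that have no threshold neurons. We show that this does not extend to programs that compare real numbers, even when they compute continuous functions.

We exhibit two Lipschitz piecewise polynomial functions, one of them in three variables, that programs with multiplication compute in $O(n)$ steps. Consider an acyclic network with $b$ thresholds, $s$ rectifiers and any number of arbitrary $C^1$ neurons. If it computes either function exactly, or within a constant factor, then $(s+1)2^b\ge 2^n$. Depth and weights are unrestricted, and the bound on $s$ is attained up to a factor 4 and an additive $O(b)$. The case $b=0$ also holds for contractive recurrent networks run to equilibrium. We give a version with additive error for threshold-free networks with bounded derivatives. For programs that multiply only by real constants, we prove an exponential bound for exact first-order networks whose weights are rational polynomials in those constants.

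## 1 Introduction

A symbolic program and an analog network make decisions in different ways. The program tests a condition and follows one branch. The network changes its response gradually, which allows it to be trained.

Siegelmann (1994) proposed to combine the two. An expert writes a program in the language NEL, the program is compiled into a network, and the network is smoothed and then tuned on data. Her compiler has four notable properties:

1. It uses no discontinuous neuron.
2. The size of the network is linear in the length of the program.
3. The network runs as fast as the program.
4. The weights are the constants of the program, together with some rationals.

The comparisons in that construction are exact on discrete data. The rules of a controller, however, compare measured real quantities. A continuous network cannot reproduce a discontinuous function, so some such programs must be excluded. One may hope that this is the only obstacle, and that a program whose final result is continuous can be compiled efficiently however its intermediate values jump.

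We show that this hope fails by an exponential margin. For programs with multiplication, the failure persists if the compiler may invent any smooth neurons it likes and use them free of charge.

### 1.1 The Network Model

A *network* is a finite sequence of neurons. Each takes its arguments from the input $p\in\mathbb R^m$ and from earlier neurons, and is of one of three kinds.

- A *smooth neuron* applies an arbitrary $C^1$ function $\mathbb R^k\to\mathbb R$, for any $k$.
- A *corner*, or rectifier, computes $v^+=\max(v,0)$.
- A *threshold* computes $H(v)$, which is 1 if $v>0$ and 0 otherwise.

Some neurons are designated as outputs. We write $s$ for the number of corners and $b$ for the number of thresholds. A network is *first-order* if all its smooth neurons are affine. Their coefficients are then its *weights*, and their constant terms its *biases*.

Products, sigmoids, softmax, and layer normalization with a positive regularizer are smooth neurons. An absolute value costs one corner, as does the maximum or minimum of two numbers. The saturated-linear function
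$$\sigma(v)=v^+-(v-1)^+ \tag{1}$$
costs two. Hence a recurrent net of $N$ such neurons, of first or higher order, run for $T$ steps, is a network with $s\le 2NT$.

We also allow unlimited time. Let $\Psi(p,\xi)$ be computed by a network with $s$ corners and no thresholds. Suppose that, for some norm and some $\kappa<1$,
$$\|\Psi(p,\xi)-\Psi(p,\xi')\|\le\kappa\|\xi-\xi'\|$$
for all states $\xi,\xi'\in\mathbb R^N$ and all $p$ in an open set containing the input domain. The iteration $\xi\leftarrow\Psi(p,\xi)$ converges to a unique fixed point. We call this an *equilibrium network* with $s$ corners, and take a coordinate of the fixed point as its output (compare Bai, Kolter & Koltun 2019).

For $f\ge0$ and $C\ge1$, a function $g$ is *$C$-accurate for $f$ at $p$* if $f(p)/C\le g(p)\le Cf(p)$. Exact computation is the case $C=1$. Throughout, $|\cdot|$ is the maximum norm and logarithms are binary.

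### 1.2 The Computational Power of a Test

Our simplest example is the distance from a number to a geometric progression:
$$G_n(x,y,z)=\min_{0\le k\le d}\,\bigl|z-x^{d-k}y^{k}\bigr|,\qquad d=2^n-1 .$$
Binary search evaluates it in $O(n)$ steps. A second example, $F_n$, has $3n$ variables and pieces of degree at most $n$. We prove the following.

1. A network that is $C$-accurate everywhere for either function has $(s+1)2^b\ge2^n$, and this is nearly attained for each $b\le n$. Each threshold is thus worth a doubling of the corners. A network with polynomially many corners must keep $n-O(\log n)$ thresholds. An equilibrium network needs $2^n-1$ corners.
2. For threshold-free networks of fan-in two with bounded first and second derivatives, polynomial size can reach any additive error $2^{-\mathrm{poly}(n)}$ for $F_n$, and nothing smaller.
3. A certain continuous piecewise *linear* function has a polynomial-time program that multiplies only by real constants. Exact first-order networks for it are exponentially large if their weights are rational polynomials in these constants.

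None of these results uses a complexity assumption. They do not cover neurons with other kinds of singularity, such as roots, Euclidean norms, or division by a quantity that can vanish.

### 1.3 Previous Related Work

Gavaldà and Siegelmann (1999) studied what discontinuous neurons add to recurrent nets as language recognizers. Smale (1987) proved that tests are unavoidable for certain problems that have no continuous solution. Our functions are continuous, and their tests are needed only for efficiency.

Hertrich and Sering (2024) asked whether every piecewise linear continuous function with a strongly polynomial algorithm has small rectifier networks. Huybrechs (2025) discusses the compilation of a single continuous conditional. Exponential bounds are known for monotone and input-convex networks (Hertrich & Loho 2024), and for general rectifier networks on some family of matroids (Black *et al.* 2026). Weighted matching was a proposed hard case, but it has recently been given networks of polynomial size (arXiv:2612.21167).

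We know of no earlier exponential bound, at unrestricted depth and with both rectifiers and products available, for a representable continuous function that has a short program. The question of Hertrich and Sering for unrestricted real weights is not settled here.

The Pierce–Birkhoff problem asks whether continuous piecewise polynomials are max–min combinations of polynomials. This holds in two variables (Mahé 1984) and on hyperplane partitions (Lai & Lim 2025). Our functions $F_n$ and $G_n$ do have such representations. We show that all of them are exponentially large, even when subexpressions are shared.

Lemma 2 below is a variant of Griewank's (2013) piecewise linearization. We take the derivatives at one point and the offsets of the corners at another, and use the result to count. The proof of Proposition 8 is related to the separating ideals of Madden (1989), and its vectors are the Cramer syzygies of Buchsbaum and Rim (1964).

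### 1.4 Programming Networks

**Example 1.1** Let $x,y\in[0,1]$ and $z\in[-1,1]$. Consider

> **If** $z>0$ **then** $m:=x$ **else** $m:=y$; output $\min(m,|z|)$.

The variable $m$ jumps at $z=0$, but the output does not. It equals
$$\min(x,z^+)+\min(y,(-z)^+),$$
so no threshold is needed.

Now make $n$ such choices $m_1,\dots,m_n$, put $\mu=\min_i|z_i|$, and output $\min(m_1\cdots m_n,\mu)$. The same method works, but it lists all $2^n$ branches. A shortcut suggests itself, since
$$\mu m_i=\min(\mu,z_i^+)\,x_i+\min(\mu,(-z_i)^+)\,y_i .$$
Thus $O(n)$ neurons compute $\mu^n m_1\cdots m_n$. It remains to divide by $\mu^n$, which is singular exactly where the tests change their outcome. □

We shall see that no shortcut succeeds. When the $x_i$ and $y_i$ have size $t$, the $2^n$ possible products have size $t^n$. On that scale a network is piecewise linear in $z$, with slopes that do not depend on $x$ and $y$. These variables act only through one offset at each corner and one at the output. The $2^n$ products are linearly independent, so they cannot pass through fewer offsets.

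### 1.5 The Organization of the Paper

Section 2 gives the programs. Section 3 compiles them and bounds every possible compilation from below. Section 4 collects the theorems.

## 2 Syntax of the Programs

We use real variables and arrays, linear expressions with real constants, loops, and conditionals that compare two reals. We also allow the product of two variables. A program that does not use this product is called *linear*. Each operation takes one step.

**Selection.** The inputs are $x,y\in[0,1]^n$ and $z\in[-1,1]^n$.

> $q:=1$; $\mu:=1$
>
> **For** $i:=1$ **to** $n$ **do**
>
> &emsp;**If** $z_i>0$ **then** $q:=x_iq$ **else** $q:=y_iq$
>
> &emsp;$\mu:=\min(\mu,|z_i|)$
>
> Output $\min(q,\mu)$

Call the result $F_n(x,y,z)$. For $S\subseteq\{1,\dots,n\}$, let $\epsilon^S_i$ be $1$ for $i\in S$ and $-1$ otherwise, and let $P_S=\prod_{i\in S}x_i\prod_{i\notin S}y_i$. Then
$$F_n=\max_S\ \min\bigl(P_S,\ \epsilon^S_1z_1,\dots,\epsilon^S_nz_n\bigr). \tag{2}$$
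Indeed, the set $S=\{i:z_i>0\}$ contributes $F_n\ge0$, and every other set contributes at most 0. In particular $F_n$ is Lipschitz.

**Search.** The inputs are $x,y,z\in[0,1]$. Since $G_n$ is symmetric in $x$ and $y$, first arrange that $x\le y$. The terms $a_k=x^{d-k}y^k$ are then nondecreasing. Compute $x^{2^i}$, $y^{2^i}$ and $x^{2^i-1}$ for all $i\le n$, in $O(n)$ steps.

> $q:=1$; $\mu:=|z-x^d|$
>
> **For** $i:=n-1$ **downto** $0$ **do**
>
> &emsp;$c:=q\,y^{2^i}x^{2^i-1}$; $\ \mu:=\min(\mu,|z-c|)$
>
> &emsp;**If** $c\le z$ **then** $q:=q\,y^{2^i}$ **else** $q:=q\,x^{2^i}$
>
> Output $\mu$

The loop determines, from the highest bit down, the largest $k$ with $a_k\le z$, or $k=0$ if there is none. The program inspects $a_k$, and also $a_{k+1}$ if $k<d$. Hence it outputs $G_n$.

**Minors.** Let $r\ge2$. Let $A=(\alpha_{ij})$ be an $(r-1)\times2r$ matrix of real constants that are algebraically independent over $\mathbb Q$. For example, take the numbers $e^{-\sqrt \ell}$ for distinct primes $\ell$.

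For $S\subseteq\{1,\dots,2r\}$ of size $r$, append $x\in\mathbb R^{2r}$ to $A$ as a last row, and let $h_S(x)$ be the determinant of the columns in $S$. For $x,z\in[-1,1]^{2r}$, put $S(z)=\{i:z_i>0\}$ and
$$\Phi_r(x,z)=\begin{cases}\min\bigl(|h_{S(z)}(x)|,|z_1|,\dots,|z_{2r}|\bigr)&\text{if $S(z)$ has $r$ elements},\\ 0&\text{otherwise.}\end{cases}$$
This function is piecewise linear. It is continuous in each open orthant of $z$ and lies between 0 and $\min_i|z_i|$, so it is continuous everywhere.

It has a linear program of polynomial length and running time. A determinant is the sum of the path products in an explicit acyclic graph of polynomial size, whose edges carry matrix entries or $\pm1$ (Mahajan & Vinay 1997). Propagating $x_l$ through this graph multiplies $x_l$ by a minor of $A$, using only sums and multiplications by constants. The value $h_S(x)$ is a signed sum of $r$ such products.

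## 3 Compiling the Tests

### 3.1 Trading Thresholds for Corners

**Proposition 1** *For $0\le b\le n$, each of $F_n$ and $G_n$ is computed exactly by a network with $b$ thresholds and at most $2^{n-b+2}+2b$ corners. Its smooth neurons are polynomials.*

*Proof.* A threshold followed by a polynomial neuron executes one conditional.

For $F_n$, execute the first $b$ rounds in this way. Here $|z_i|=(2H(z_i)-1)z_i$, so these rounds need $b$ corners. Treat the remaining indices as in (2), including the current $q$ in each product and the current $\mu$ in each minimum. The minima of the signed $z_i$ share prefixes and take fewer than $2^{n-b+1}$ corners. The minima with the products, and the final maximum, take fewer than $2^{n-b+1}$ more.

For $G_n$, one corner orders $x$ and $y$. Execute the first $b$ rounds. They leave a block of $2^{n-b}$ terms, and a nearest term either lies in the block or has been inspected. Taking the least of these $2^{n-b}+b$ distances needs fewer than $2(2^{n-b}+b)$ corners. □

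### 3.2 A Network near a Point

Call a function $g$ *$s$-linearizable at $o$* if there are

- a *pattern* $D(p)\in\{0,1\}^s$ and a vector $v(p)\in\mathbb R^s$ for each $p$ near $o$,
- linear maps $J_D$ and $K_{D,D'}$, indexed by patterns, with $K_{D,D}=0$, and
- a function $\eta$ with $\eta(t)\to0$ as $t\to0$,

such that for all small $t$ and all $p,p'$ within distance $t$ of $o$,
$$\bigl|\,g(p')-g(p)-J_{D'}(p'-p)-K_{D,D'}\,v(p)\,\bigr|\le\eta(t)\,|p'-p|, \tag{3}$$
where $D=D(p)$ and $D'=D(p')$.

The error in (3) is small compared with $|p'-p|$, even when $p$ and $p'$ are much closer to each other than to $o$. This is what we shall exploit.

In a network, let $v_j(p)$ be the argument of the $j$th corner. A pattern $D$ is *compatible* with $p$ if $v_j(p)^+=D_jv_j(p)$ for all $j$.

**Lemma 2** *A network with $s$ corners and no thresholds is $s$-linearizable at every point. Moreover, (3) holds for any patterns $D,D'$ compatible with $p,p'$.*

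*Proof.* All neurons are Lipschitz near $o$, say with constant $L$. We prove (3) for each neuron in turn. For an input coordinate it is exact, with $K=0$. Write $\Delta$ for the change from $p$ to $p'$.

Let a smooth neuron apply $\varphi$ to the vector $U$. The segment from $U(p)$ to $U(p')$ lies within $Lt$ of $U(o)$. Since $\nabla\varphi$ is continuous,
$$\Delta\varphi(U)=\nabla\varphi(U(o))\cdot\Delta U+o(1)\,|p'-p| ,$$
uniformly as $t\to0$. Substitute (3) for the entries of $\Delta U$. The coefficients $\nabla\varphi(U(o))$ are constants, so the result is again of the form (3).

For the $j$th corner we have the identity
$$\Delta(v_j^+)=D'_j\,\Delta v_j+(D'_j-D_j)\,v_j(p).$$
Substitute (3) for $\Delta v_j$. The new $J$ depends only on $D'$, and the new $K$ vanishes when $D=D'$. □

**Lemma 3** *An equilibrium network with $s$ corners is $s$-linearizable at every point $o$ of its domain.*

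*Proof.* Let $\xi(p)$ be the fixed point, and let $q(p)=(p,\xi(p))$. Contraction gives
$$(1-\kappa)\|\xi(p')-\xi(p)\|\le\|\Psi(p',\xi(p))-\Psi(p,\xi(p))\| .$$
Taking $p=o$ shows that $\xi$ is bounded near $o$. The same inequality then shows that it is Lipschitz there. Apply Lemma 2 to $\Psi$ at $q(o)$, and split $J_D$ into parts $J^1_D$ and $J^2_D$ acting on $p$ and $\xi$.

Let $O_D$ be the interior of the set of points compatible with $D$. Any nonempty open set can be shrunk, once for each $j$, until each $v_j$ is positive throughout or nonpositive throughout. So the union of the $O_D$ is dense, and their closures cover the space. Choose $D(p)$ so that $q(p)$ lies in the closure of $O_{D(p)}$. By continuity this pattern is compatible with $q(p)$.

Let $D=D(p)$ with $p$ close to $o$. Apply (3) to pairs of points of $O_D$, near $q(p)$, that differ only in $\xi$. The $K$ term vanishes, so $\|J_D^2\|\le\kappa+o(1)<1$. Thus $I-J^2_D$ is invertible.

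Finally, (3) at $q(p)$ and $q(p')$ reads
$$\Delta\xi=J^1_{D'}\Delta p+J^2_{D'}\Delta\xi+K_{D,D'}\,v(q(p))+o(1)|\Delta p| .$$
Solving for $\Delta\xi$ gives the required form. □

We use linearizability through the following observation.

**Lemma 4** *Let $g$ be real valued and $s$-linearizable at $0$, and fix $M$. There is a family of at most $2^{s(M+1)}$ linear subspaces of $\mathbb R^M$, each of dimension at most $s+1$, with the following property. Suppose that $p$ and $p_i=p+\delta w_i$, for $1\le i\le M$, are within a small distance $t$ of $0$, where $\delta>0$ and $|w_i|\le1$. Then the vector*
$$\bigl(g(p_i)/\delta-J_{D(p_i)}w_i\bigr)_{i\le M}$$
*is within $\eta(t)$ of the member of the family determined by the patterns of $p,p_1,\dots,p_M$.*

*Proof.* For patterns $D,D_1,\dots,D_M$, take the subspace
$$\{(\gamma+K_{D,D_i}\beta)_{i\le M}:\ \gamma\in\mathbb R,\ \beta\in\mathbb R^s\}.$$
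Divide (3) by $\delta$, and put $\gamma=g(p)/\delta$ and $\beta=v(p)/\delta$. □

### 3.3 Exact and Relative Computation

The next two propositions allow an arbitrary rule to choose among $B$ functions at each input. We take one $\eta$ for all of them.

**Proposition 5** *Let $g_1,\dots,g_B$ be $s$-linearizable at $0$. If at each point of the domain one of them is $C$-accurate for $F_n$, then $B(s+1)\ge2^n$.*

*Proof.* Suppose that $B(s+1)<2^n$. The numbers $k(S)=n+\sum_{i\in S}2^{i-1}$ are distinct and positive. For $\theta,t\in(0,1)$, put
$$x_i=t\theta^{1+2^{i-1}},\qquad y_i=t\theta,\qquad p=(x,y,0),\qquad\delta=t^n .$$
Let $w_S=(0,0,\epsilon^S)$ and $p_S=p+\delta w_S$. Then $F_n(p_S)=\delta\theta^{k(S)}$.

Some $g_j$ is $C$-accurate at $p_S$ for all $S$ in a collection $\mathcal S$ of $s+2$ sets. By Lemma 4, for small $t$ the vector $(g_j(p_S)/\delta)_{S\in\mathcal S}$ is within $\eta(t)$ of an affine subspace $E$ of dimension at most $s+1$. The vectors $w_S$ are fixed, so the triple $(j,\mathcal S,E)$ ranges over a finite set that does not depend on $\theta$ or $t$.

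Fix $\theta$. Let $t\to0$ along a sequence on which the triple is constant and the vector converges. The limit is a point $a(\theta)\in E$ with
$$\theta^{k(S)}/C\le a_S(\theta)\le C\theta^{k(S)}\qquad(S\in\mathcal S). \tag{4}$$

Now let $\theta\to0$ along a sequence on which the triple is constant. Since $E$ is a proper subspace, there is a fixed relation $\sum_Sc_Sa_S(\theta)=c_0$ in which not all $c_S$ vanish. As $a(\theta)\to0$, we have $c_0=0$. But by (4), among the terms with $c_S\neq0$, the one with least $k(S)$ eventually exceeds all the others together in modulus. This is a contradiction. □

**Proposition 6** *The same statement holds for $G_n$.*

*Proof.* Suppose again that $B(s+1)<2^n$. Fix $\theta\in(0,1)$, and put
$$p=(t\theta^2,t\theta,0),\qquad\delta=t^d,\qquad e_k=\theta^{d+k}\quad(0\le k\le d).$$
Write $p(w)=p+\delta\,(0,0,w)$. Then $G_n(p(w))=\delta\min_k|w-e_k|$.

Let $\rho>0$ be smaller than $1-e_0$ and than half of every gap between the $e_k$. Let $t$ be so small that $\eta(t)<1/(2C)$.

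We first find, near each $e_k$, a pattern with nonzero slope in $z$. Consider the points
$$p\bigl(e_k+\rho\,(2C^2)^{-l}\bigr),\qquad 0\le l\le B2^s .$$
At two of them the same $g_j$ is $C$-accurate and has the same pattern $D$. Let their offsets from $e_k$ be $\rho'$ and $\rho''$, with $\rho'\ge2C^2\rho''$. The two values of $g_j$ differ by at least
$$\delta(\rho'/C-C\rho'')\ge\delta\rho'/(2C).$$
If $J_D(0,0,1)$ were zero, (3) would bound this difference by $\eta(t)\delta\rho'$, which is too small. So $c_k=J_D(0,0,1)\ne0$. Let $p_k$ be either of the two points.

One function $g_j$ is selected for all $k$ in a set $\mathcal K$ of $s+2$ indices. For these indices, the entry of the vector in Lemma 4 is $-c_ke_k+O(\rho)$. The $c_k$ belong to a fixed finite set of nonzero numbers. Dividing the $k$th coordinate by $-c_k$, we find that $(e_k)_{k\in\mathcal K}$ is within $O(\eta(t)+\rho)$ of a proper linear subspace. The set $\mathcal K$ and the subspace come from a finite list that does not depend on $\theta$, $t$ or $\rho$.

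Let $t,\rho\to0$. It follows that $(\theta^{d+k})_{k\in\mathcal K}$ lies in one of these subspaces. Hence every $\theta\in(0,1)$ is a root of one of finitely many nonzero polynomials, which is impossible. □

### 3.4 Additive Error

A network is *$\Gamma$-regular*, for $\Gamma\ge1$, if each smooth neuron satisfies two conditions. It is $C^2$ with at most two arguments. Its first and second partial derivatives are bounded in modulus by $\Gamma$ on a convex set containing all the arguments that it receives from the input domain.

**Proposition 7** *Let a $\Gamma$-regular network without thresholds have $W$ neurons, of which $s\le2^n-3$ are corners. Let $\varepsilon$ be its largest additive error for $F_n$. Then $\varepsilon>0$ and*
$$\log(1/\varepsilon)\le O\bigl(n^2(s^2+\log 2n)+nW\log2\Gamma\bigr),$$
*with an absolute implied constant.*

*Proof.* We first make Lemma 2 quantitative at $o=0$, for points of the domain. Every neuron has Lipschitz constant at most $L=(2\Gamma)^W$. A corner does not increase the error coefficient $\eta$. A smooth neuron multiplies it by at most $2\Gamma$ and adds at most $4\Gamma L^2t$. So we may take $\eta(t)=L^5t$ for all $t\le1$.

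We need a standard estimate. Suppose that a multilinear polynomial $Q$ in $n$ variables has a coefficient of modulus at least $a>0$. Then, for $0<\rho\le1/2$,
$$\operatorname{vol}\{u\in[0,1]^n:|Q(u)|<a\rho^n\}\le4n\rho. \tag{5}$$
This is clear for $n=0$. In general, write $Q=Q_0+u_nQ_1$ and $a'=a\rho^{n-1}$. By induction, $\max(|Q_0|,|Q_1|)\ge a'$ outside a set of volume $4(n-1)\rho$. There, if $|Q_1|\ge a'/2$, the exceptional values of $u_n$ lie in an interval of length $4\rho$. Otherwise $|Q|>a'/2$, and there are none. This proves (5).

Choose $M=s+2$ distinct nonempty sets $S$, and write $u^S=\prod_{i\in S}u_i$. For $u\in[0,1]^n$, put $x_i=tu_i$, $y_i=t$, $\delta=t^n$, and define $p$ and $p_S$ as in Proposition 5. Then $F_n(p_S)=\delta u^S$.

By Lemma 4, the vector $(u^S)_S$ is within $\varepsilon t^{-n}+L^5t$ of one of at most $2^{s(s+3)}$ fixed proper affine subspaces. Place each subspace in a hyperplane $\sum c_Sa_S=c_0$ with $\sum|c_S|=1$. This gives at most $2^{s(s+3)}$ polynomials $Q=\sum c_Su^S-c_0$, each with a coefficient of modulus at least $1/M$. For every $u$, one of them satisfies
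$$|Q(u)|\le\varepsilon t^{-n}+L^5t .$$

Take $\rho=2^{-s(s+3)}/(8n)$. By (5), there is a point $u$ at which all these polynomials have modulus at least $\rho^n/M$. Now choose $t=\rho^n/(2ML^5)$. We obtain $\varepsilon\ge t^n\rho^n/(2M)\ge t^{n+1}$, and the claim follows by taking logarithms. □

### 3.5 Real Constants

Let $\mathbb Q[A]$ be the ring generated by $\mathbb Q$ and the entries of $A$. By algebraic independence, we may treat it as a polynomial ring.

**Proposition 8** *Let $g_1,\dots,g_B$ be first-order networks without thresholds, each with at most $s$ corners, with weights in $\mathbb Q[A]$ and arbitrary real biases. If at each point of the domain one of them equals $\Phi_r$, then $B(s+1)\ge\binom{2r}{r}$.*

*Proof.* Let $E$ be the space of inputs $(x,0)$ with $x$ in the row space of $A$. Choose a nonempty relatively open subset $U$ of $E$, in the interior of the domain, on which the argument of each corner of each network has constant sign $+$, $-$ or $0$. Such a set is found by shrinking once for each corner. Call a corner *critical* if its argument vanishes on $U$.

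Fix $p\in U$. In a full neighborhood $V$ of $p$, each noncritical corner acts as the identity or as zero. Replace it accordingly.

If we also replace the critical corners of $g_i$ by zero, we obtain an affine network that agrees with $g_i$ on $U$, neuron by neuron. In it, let $y_{i0}$ be the gradient of the output. For $j\geq1$, let $y_{ij}$ be the gradient of the argument of the $j$th critical corner. All these vectors have entries in $\mathbb Q[A]$. For $j\ge1$, the vector $y_{ij}$ annihilates $E$.

Suppose instead that some critical corners are replaced by the identity. By induction along the network, the gradient of each neuron changes by a $\mathbb Q[A]$-linear combination of the $y_{ij}$ with $j\ge1$.

Fix $S$. The linear form $h_S$ is nonzero and vanishes on the row space of $A$. So $V$ contains a nonempty open set on which $S(z)=S$ and $0<h_S(x)<\min_l|z_l|$. There $\Phi_r=h_S$. At each point of this set, $\Phi_r$ equals one of the finitely many affine functions just described. One of these must therefore be $h_S$ itself. Identifying $h_S$ with its coefficient vector, we get
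$$(h_S,0)=y_{i0}+\sum_{j\ge1}c_jy_{ij},\qquad c_j\in\mathbb Q[A],$$
for some $i$. In particular, $y_{i0}$ also annihilates $E$ whenever $i$ occurs in this way.

Discard the $z$ coordinates, and the networks that do not occur. We are left with at most $B(s+1)$ vectors $y\in\mathbb Q[A]^{2r}$ such that $Ay=0$, and their $\mathbb Q[A]$-span contains every $h_S$.

No such vector has a term of degree below $r-1$. To see this, fix an entry $y_l$ and a row of $A$. Set all variables of that row to zero, except the one in column $l$. The corresponding equation of $Ay=0$ shows that $y_l$ becomes zero. Hence every monomial of $y_l$ contains a variable from that row, and this holds for all $r-1$ rows.

The entries of $h_S$ are homogeneous of degree $r-1$. Taking parts of that degree, we see that all the $h_S$ lie in the *rational* span of at most $B(s+1)$ vectors.

Finally, the $h_S$ are linearly independent over $\mathbb Q$. For $l\in S$, the $l$th entry of $h_S$ is, up to sign, the minor of $A$ on the columns $S\setminus\{l\}$. Its other entries vanish, and distinct minors have no monomial in common. There are $\binom{2r}r$ sets $S$, so the bound follows. □

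## 4 Conclusions

We can now state the results.

**Theorem 1** *Let $f$ be $F_n$ or $G_n$. Then $f$ is Lipschitz and is computed in $O(n)$ steps by a program with multiplication and real tests. For every $C\ge1$:*

1. *A network with $s$ corners, $b$ thresholds and any number of $C^1$ neurons that is $C$-accurate for $f$ on its domain satisfies $(s+1)2^b\ge2^n$.*
2. *For each $b\le n$, exact computation is possible with $s\le2^{n-b+2}+2b$.*
3. *An equilibrium network that is $C$-accurate for $f$ on its domain has at least $2^n-1$ corners.*

*Proof.* Replace the thresholds by constants in all $B=2^b$ ways. At each input, one of the resulting networks agrees with the original. Part 1 now follows from Lemma 2 and Propositions 5 and 6. Part 2 is Proposition 1. Part 3 follows from Lemma 3 and Propositions 5 and 6 with $B=1$. □

**Theorem 2** *Fix $\Gamma\ge2$, and consider $\Gamma$-regular networks without thresholds. For $0<\varepsilon\le1/2$, such a network with $O(n\log(1/\varepsilon))$ neurons computes $F_n$ with additive error at most $\varepsilon$. Conversely, for large $n$, any family of them of polynomial size has additive error at least $2^{-\mathrm{poly}(n)}$.*

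*Proof.* The converse is Proposition 7. For the construction, let $h=\lceil\log(1/\varepsilon)\rceil$. Compute $\tau_i=\sigma(2^hz_i)$ by repeated doubling, and use $\tau_ix_i+(1-\tau_i)y_i$ as the $i$th factor. If all $|z_i|\ge\varepsilon$, the result is exact. Otherwise both it and $F_n$ lie in $[0,\varepsilon]$. □

**Theorem 3** *The continuous piecewise linear function $\Phi_r$ has a linear program of polynomial length and running time, whose irrational constants are the entries of $A$. Every first-order network with weights in $\mathbb Q[A]$ that computes it exactly satisfies $(s+1)2^b\ge\binom{2r}r\ge2^r$.*

*Proof.* The program was given in Section 2. Replace the thresholds by constants, which changes only biases, and apply Proposition 8. □

These theorems apply directly to the recurrent nets that NEL is compiled into. Suppose that a net of $N$ saturated-linear neurons, of any order and with any real weights, outputs $F_n$ or $G_n$ at time $T$. Then
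$$2NT+1\ge2^n .$$
If the output time depends on the input and is at most $T$, we take $B=T$ and obtain $T(2NT+1)\ge2^n$. By Proposition 8, the same bounds with $2^r$ in place of $2^n$ hold for $\Phi_r$ and first-order nets whose weights are the program's constants and rationals. So the four properties listed in the introduction cannot all extend to real tests, even for linear programs with continuous results.

There is also a consequence for training. Regard the $x_i$ and $y_i$ in the Selection program as constants to be tuned, which makes the program linear. Suppose that a compiler produces one architecture and one running time, with weights that are $C^1$ functions of these constants. If its output is correct for all values of the constants in $[0,1]$, then it is a network for $F_n$ in our sense, and again $2NT+1\ge2^n$. To stay correct while its constants are tuned, the compiled program must keep almost all of its tests as thresholds, or have superpolynomially many corners.
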